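# A NEARLY OPTIMAL GRADIENT ALGORITHM FOR COMPOSITIONS OF MAX-TYPE FUNCTIONS WITH A FIXED NUMBER OF PIECES AND LIPSCHITZ HESSIANS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A smooth composition of max-type functions can have both convex and concave kinks, and a stationarity test must examine every branch of a concave kink. Demyanov, Gamidov and Sivelina [1] gave a gradient algorithm for these functions and proved that its limit points are $\varepsilon$-inf-stationary. They gave no rate. Later methods reach exact stationarity in the limit [2–6], and some finite-time estimates are available for related classes [7]. For a convex outer function the standard bound is $O(\varepsilon^{-2})$ evaluations [8,9], and in general constrained problems higher smoothness need not improve on it [10]. For smooth functions with Lipschitz gradients and Hessians, however, $O(\varepsilon^{-7/4})$ gradients suffice [11,12], and this order is necessary [13,14].

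We show that the smooth rate can be attained for the compositions of [1]. Suppose that the number of pieces is fixed, that the objective is bounded below, and that the data satisfy the derivative bounds (A) below, which include Lipschitz Hessians. Then a deterministic algorithm satisfies the $\varepsilon$-inf-stationarity inclusion of [1], with residual at most $\varepsilon$, after $\varepsilon^{-7/4}\ln^{O(1)}(1/\varepsilon)$ evaluations of values and gradients. The bound does not depend on the dimension and is optimal up to the logarithmic factor. Limit points of the outputs as $\varepsilon\to0$ are exactly inf-stationary. The outer function need not be convex or monotone, and no regularity condition is imposed. Some extra smoothness is unavoidable, since with Lipschitz gradients alone the order $\varepsilon^{-2}$ is necessary [15]. We count evaluations only, not arithmetic operations.

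Several tools are borrowed:

- testing convexity only where the method has looked, from [11];
- the use of Tverberg's theorem in Lemma 2, from [16];
- the reduced-basis idea in Lemma 3, from [17];
- the logarithmic Laplace transform as a potential, related to the entropic barrier [18] and to centre-of-gravity methods;
- accumulated quadratic penalties, from [19].

The new feature is the treatment of concave kinks. Each branch keeps its own slowly ageing record of negative curvature, and all the records are added into one distribution of multipliers. This lets us compare the branches by their true values and make all the active ones nearly stationary at the same point.

## 2. THE UNCONSTRAINED CASE

Consider, for $x\in E_n$,

$$f(x)=F(x,y(x)),\qquad y_i(x)=\max_{j\in 1:N_i}\phi_{ij}(x),\qquad i\in1:m. \tag{1}$$

Write $F_x$ and $F_i$ for the derivatives of $F$ in $x$ and $y_i$, taken at $(x,y(x))$ unless another point is shown. As in [1], put

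$$R_{i\varepsilon}(x)=\{j\mid\phi_{ij}(x)\ge y_i(x)-\varepsilon\},$$

$$\underline\partial_\varepsilon f(x)=\operatorname{co}\Big\{F_x+\sum_{i:F_i>0}F_i\phi'_{ij_i}(x)\ \Big|\ j_i\in R_{i\varepsilon}(x)\Big\},$$

$$B_\mu(x)=\Big\{\sum_{i:F_i<0}F_i\phi'_{ij_i}(x)\ \Big|\ j_i\in R_{i\mu}(x)\Big\},\qquad\overline\partial f(x)=\operatorname{co}B_0(x).$$

A point is *$\varepsilon$-inf-stationary* if $-\overline\partial f(x)\subset\underline\partial_\varepsilon f(x)$. For $\varepsilon=0$ it is called *inf-stationary*, which means that no directional derivative is negative. We make the following assumption.

**(A)** The functions $F$ and $\phi_{ij}$ are twice differentiable. A known constant $L\ge1$ bounds, everywhere, $|F_i|$, $\|\phi'_{ij}\|$, the norms of the Hessians of $F$ and $\phi_{ij}$, and the Lipschitz constants of these Hessians.

An *evaluation* returns the values and gradients of all $\phi_{ij}$ at one point $x$ and of $F$ at one point $(x,\eta)$. Arithmetic is exact. The symbols $O$ and $o$ refer to the tolerance tending to zero. The estimates they denote, and the threshold below which the tolerance is assumed to lie, depend only on $L$ and the numbers of functions.

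Most of the work concerns the auxiliary function

$$G(z)=\max_{k\in1:p}c_k(z),\qquad c_k(z)=\min_{j\in J_k}\psi_j(z), \tag{2}$$

where $p\ge2$ and the sets $J_k$ are finite. We assume that a constant $L_1=O(1)$ bounds the Hessians of the $\psi_j$, the Lipschitz constants of these Hessians, and all differences $\|\psi'_j-\psi'_{j'}\|$. Here an evaluation returns all $\psi_j$ and $\psi'_j$ at one point.

A *branch* is an element $b\in J_1\times\dots\times J_p$, and $\psi^b=(\psi_{b_k})_{k\in1:p}$. Vector inequalities are read by coordinates, and $\mathbf 1=(1,\dots,1)$. For a small $\tau>0$ put

$$\ell=\ln(1/\tau),\qquad\gamma=\tau^{1/2},\qquad r=\gamma\ell^{-3},\qquad T=\gamma r^2/\ell .$$

Then $\ell r^3+\tau^2=o(T)$, $T=o(\gamma r^2)$, $\tau=o(r)$ and $r^2+\ell\gamma r=o(\tau)$.

**Lemma 1.** *Suppose that an evaluation has been made at $z$. Any finite adaptive sequence of requests for products $(H_je)_j$ can be answered with at most one evaluation each, so that the answers are exact for some symmetric matrices $H_j$ with $\|H_j-\psi''_j(z)\|\le r$.*

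**Proof.** By linearity we may assume that the requested vectors $e_1,e_2,\dots$ are orthonormal. Fix $j$. A difference quotient of gradients gives $\psi_j''(z)e_l+\delta_l$ with $\|\delta_l\|\le2^{-l}r/3$. Return this vector, after replacing its components along $e_1,\dots,e_{l-1}$ by those which symmetry and the earlier answers require. Let $\tilde\delta_l$ be the part of $\delta_l$ orthogonal to $e_1,\dots,e_{l-1}$. The answers are exact for

$$H_j=\psi_j''(z)+\sum_l\big(\tilde\delta_le_l^\top+e_l\tilde\delta_l^\top-(\tilde\delta_l,e_l)e_le_l^\top\big).\qquad\square$$

For $\lambda\in E_p$ write $H^b_\lambda=\sum_k\lambda_kH_{b_k}$. Put $K=p(p+1)+1$.

**Lemma 2.** *Let $e_1,\dots,e_K$ be orthonormal, with $(H_je_l,e_{l'})=0$ for all $j$ and $l\ne l'$. Suppose that $(H^b_\lambda e_l,e_l)<-\gamma$ for all $l$. Then there are a subspace $X$ of dimension $p+1$ and a vector $a\in E_p$ such that $(\lambda,a)<-\gamma r^2$ and $r^2(H_{b_k}e,e)=a_k$ for all $k$ and all unit $e\in X$.*

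**Proof.** Tverberg's theorem [20] states that any $K$ points of $E_p$ can be split into $p+1$ groups whose convex hulls have a common point. Apply it to the points $a^l=(r^2(H_{b_k}e_l,e_l))_k$, and let $a$ be the common point. In each group write $a$ as a convex combination $\sum t_la^l$ and form the vector $\sum\sqrt{t_l}\,e_l$. These $p+1$ vectors are orthonormal and conjugate with respect to every $H_j$. Their span is the required $X$. $\square$

For a parallelotope $Q$, let $Q_t$ be its image under the homothety with ratio $t$ about its centre.

**Lemma 3.** *Let $Q\subset E_p$ be a $(p-1)$-dimensional parallelotope whose points have norm $O(1)$. Let $W$ and $Z\subset W^\perp$ be subspaces, with $\dim Z=O(1)$. Using $O(\gamma^{-1/2}\ell^p)$ products one can construct a subspace $V$ of dimension $O(\gamma^{-1/2}\ell^p)$, with $Z\subset V\subset W^\perp$, which has the following property.*

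*Let $Y$ be a subspace with $V\subset Y\subset W^\perp$. Let $b$ be a branch such that $(H_\lambda^be,e)\ge-\gamma\|e\|^2$ on $Y$ for every vertex $\lambda$ of $Q_{1/2}$. If*

$$\lambda\in Q_{1/4},\quad\kappa\in[2\gamma,1],\quad g\in Z,\quad\zeta\in Y,\quad H^b_\lambda\zeta+\kappa\zeta-g\perp Y,$$

*then $\operatorname{dist}(\zeta,V)\le\tau^4\|g\|$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto $W^\perp$. Take the tensor Chebyshev grid in $Q_{1/4}$ with $n_1+1$ nodes in each coordinate. Let $V$ be the sum of the spaces $(\Pi H^b_\nu)^lZ$ over all branches $b$, nodes $\nu$ and $0\le l\le n_2$.

Let $A(\lambda)$ be the compression of $H^b_\lambda+\kappa I$ to $Y$, so that $\zeta=A(\lambda)^{-1}g$. On $Q_{1/2}$ its spectrum lies in $[\gamma,O(1)]$. Let $A_0$ be its value at the centre. Since $A$ is affine and is positive definite at opposite points of $Q_{1/2}$,

$$\|A_0^{-1/2}(A(\lambda)-A_0)A_0^{-1/2}\|\le\tfrac12\qquad\text{on }Q_{1/4}.$$

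By the Neumann series, $A(\lambda)^{-1}$ is within $2^{-n_1}/\gamma$ of a matrix polynomial of degree $n_1$ on $Q_{1/4}$. Interpolation on the grid reproduces this polynomial, and the absolute values of the interpolation weights sum to at most $\Lambda=(n_1+1)^{p-1}$. Hence $\zeta$ is within $(1+\Lambda)2^{-n_1}\|g\|/\gamma$ of the corresponding combination of the vectors $A(\nu)^{-1}g$.

For $l\le n_2$ we have $A(\nu)^lg\in V$. Chebyshev approximation of $1/t$ on $[\gamma,O(1)]$ therefore gives

$$\operatorname{dist}(A(\nu)^{-1}g,V)\le2\gamma^{-1}\exp(-c\,n_2\sqrt\gamma)\|g\|$$

with a constant $c>0$. Suitable $n_1=O(\ell)$ and $n_2=O(\gamma^{-1/2}\ell)$ give the assertion. $\square$

We next define the potential. A *cut* for the branch $b$ at $z$ is a triple $(X,a,\alpha)$, where $X$ is a subspace of dimension $p+1$, $\|a\|_\infty\le(L_1+1)r^2$, $\alpha\ge0$, and

$$r^2(\psi''_{b_k}(z)e,e)\le a_k+\alpha\qquad\text{for all }k\text{ and all unit }e\in X. \tag{3}$$

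Lemma 2 supplies cuts with $\alpha=r^3$. If $z$ moves by at most $3r$, a cut remains valid after $3L_1r^3$ is added to $\alpha$.

A *state* consists of a point $z$, a vector $u\ge c(z)$, and a finite list of cuts at $z$ for each branch. On $D=\{\lambda\in E_p\mid\sum\lambda_k=1\}$, let $P_b(\lambda)$ be the maximum of $0$ and the numbers $-(\lambda,a)-\alpha$ over the cuts of $b$. Put

$$P_0(\lambda)=\max\{0,-r^2\lambda_1,\dots,-r^2\lambda_p\},\qquad P=P_0+\sum_bP_b,$$

$$\Psi(v)=T\ln\int_D\exp\frac{(\lambda,v)-P(\lambda)}{T}\,d\lambda . \tag{4}$$

Note that $\Psi(v+t\mathbf1)=\Psi(v)+t$. The convex function $P$ has Lipschitz constant $O(r^2)$, however many cuts are stored.

**Lemma 4.** *(a) If $\Psi(v)<\infty$, then the coordinates of $v$ differ by $O(r^2)$, and $\Psi(v)\ge\max_kv_k-O(r^2)$.*

*(b) Let $\Psi(u)<\infty$. Consider the probability measure whose density is proportional to the integrand of $\Psi(u)$, and let $\bar\lambda$ be its mean. There are a $(p-1)$-dimensional parallelotope $Q\subset D$ with centre $\bar\lambda$ and a constant $C\ge1$, depending only on $p$, with the following properties. A set occupying a fraction $t$ of $Q$ has probability at least $t/C$. Each summand $P_*$ of $P$ satisfies*

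$$P_*(\lambda)\le2P_*(\bar\lambda)+CT\qquad\text{on }Q. \tag{5}$$

*Finally, with $|\Delta|=\max_{\lambda\in Q}(\lambda-\bar\lambda,\Delta)$,*

$$\Psi(u+\Delta)\le\Psi(u)+(\bar\lambda,\Delta)+C|\Delta|^2/T\qquad\text{if }|\Delta|\le T/C. \tag{6}$$

**Proof.** (a) Suppose that $v_k-v_{k'}$ exceeds $\sqrt2$ times the Lipschitz constant of $P$. Then the integrand increases whenever weight is transferred from $\lambda_{k'}$ to $\lambda_k$, so the integral diverges. For the lower bound, integrate over the simplex $\lambda\ge0$, where $P=O(r^2)$.

(b) Put $d=p-1$ and write $\lambda=\bar\lambda+\Sigma\xi$, where $\xi\in E_d$ is log-concave with mean zero and identity covariance. By [21, Section 5], the density of $\xi$ on the ball $\|\xi\|\le1/9$ lies between two positive constants depending only on $d$, and $\Pr(\|\xi\|>t\sqrt d)\le e^{1-t}$. Let $Q$ be the image of the cube $\|\xi\|_\infty\le1/(9\sqrt d)$.

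The density bounds give the first property. They also give

$$P(\lambda)+P(2\bar\lambda-\lambda)-2P(\bar\lambda)\le CT\qquad\text{on }Q.$$

Every summand is convex and so has a nonnegative second difference. Hence each summand obeys the same bound, and (5) follows because $P_*\ge0$.

The tail bound and the inequality $e^t\le1+t+t^2e^{|t|}$ give $\mathbb E\,e^{(\xi,g)}\le1+O(\|g\|^2)$ for $\|g\|\le1/(2\sqrt d)$. Taking $g=\Sigma^\top\Delta/T$, for which $\|g\|\le9\sqrt d\,|\Delta|/T$, proves (6). $\square$

The seminorm $|\cdot|$ vanishes exactly on the multiples of $\mathbf1$. Put $\beta=1/(16C)$. Call a summand $P_*$, or its branch, *heavy* if $P_*(\bar\lambda)>CT$, and *light* otherwise. By (5), a light summand is at most $3CT$ on $Q$.

For a heavy summand choose an affine function $-(\lambda,a)-\alpha$ from its definition which attains the value $\pi=P_*(\bar\lambda)$. For $P_0$, the vector $a$ is $r^2$ times a coordinate vector and $\alpha=0$. Put

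$$\theta_*=\beta T/\pi\le1,\qquad\Delta_*=\theta_*(a+\alpha\mathbf1).$$

Inequality (5) gives $\pi+|a|\le3\pi$, and therefore

$$(\bar\lambda,\Delta_*)=-\beta T,\qquad|\Delta_*|\le2\beta T. \tag{7}$$

We can now describe the procedure for (2). It starts from a point $z_0$ with $u=G(z_0)\mathbf1$ and no cuts. To *move to $(z',v')$* means to set $z=z'$, to set $u=v'+t\mathbf1$ with the least $t\ge0$ for which $u\ge c(z')$, and to add $3L_1r^3$ to every stored $\alpha$. One iteration consists of the following steps.

*Step 1.* Compute $\bar\lambda$ and $Q$. If $P_0$ is heavy, replace $u$ by $u+\Delta_0$ and end the iteration. Otherwise $P_0\le3CT\le r^2$ on $Q$, so the points of $Q$ have coordinates at least $-1$ and norm $O(1)$. Open an empty list of labelled vectors $e_l$. The matrices $H_j$ below are those of Lemma 1 at $z$.

*Step 2.* Let $W$ be spanned by all $\psi'_j(z)$, $e_l$ and $H_je_l$. Put $s_0=0$, $U_{-1}=W$ and $I=\lceil2\ell\rceil$. For $i=0,\dots,I$ perform (a)–(d).

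(a) Form the models

$$q^i_j(s)=\psi_j(z+s_i)+(\psi_j'(z+s_i),s-s_i)+\tfrac12(H_j(s-s_i),s-s_i),$$

and write $q^{i,b}=(q^i_{b_k})_k$. Let $Z_i$ be the projection onto $W^\perp$ of the span of all $H_jW$, all $(q^i_j)'(0)$, and $s_0+\dots+s_i$. Obtain $V_i$ from $Z_i$ by Lemma 3. Put $U_i=U_{i-1}+V_i+\sum_jH_jV_i$ and compute every $H_j$ on $U_i$.

(b) Look for a light branch $b$, a vertex $\lambda$ of $Q_{1/2}$ and a unit vector $e\in U_i\cap W^\perp$ with $(H_\lambda^be,e)<-\gamma$. If there are none, go to (c). Otherwise append $e$ to the list with the label $(b,\lambda)$. If this label now occurs $K$ times, store the cut given by Lemma 2 and end the iteration. If it does not, begin Step 2 again.

(c) *Problem $i$ on a subspace $U$* is to minimize

$$(\bar\lambda,v-u)+\tfrac14|v-u|+\gamma\sum_{l=0}^i\|s-s_l\|^2 \tag{8}$$

over $s$, $v$ and $b$, subject to

$$s\in U,\qquad v\ge q^{i,b}(s),\qquad\|s\|\le r,\qquad|v-u|\le\beta T. \tag{9}$$

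Solve problem $i$ on $U_i$ globally. Denote its value by $m_i$ and the first two components of its solution by $s_{i+1},v_{i+1}$. If $i\ge1$, also solve problem $i-1$ on $U_i$, and denote its value by $m'_{i-1}$.

(d) Examine each solution $(s,v,b)$ found in (c). If $\|s\|\ge r/2$ or $|v-u|\ge\beta T/2$, move to $(z+s,v)$ and end the iteration. Otherwise, if $b$ is heavy, take the cut $(X,a,\alpha)$ which defines $\Delta_b$. Choose a unit vector $e\in X$ orthogonal to the $p$ vectors $\psi'_{b_k}(z+s)$, move to

$$\big(z+s+\sqrt{2\theta_b}\,re,\ v+\Delta_b\big), \tag{10}$$

and end the iteration.

*Step 3.* If round $I$ is completed, stop and return $z^*=z+s_{I+1}$.

**Lemma 5.** *If $G$ is bounded below, the procedure returns a point $z^*$ with $G(z^*)\le G(z_0)+\tau$ after*

$$O\big((G(z_0)-G(z^*)+2\tau)\,\tau^{-7/4}\ell^{p+8}\big)$$

*evaluations. For every branch $b$ with $\psi^b(z^*)\le c(z^*)+\tau^2\mathbf1$ there is $\lambda\in D$, $\lambda\ge0$, such that*

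$$\Big\|\sum_k\lambda_k\psi'_{b_k}(z^*)\Big\|=O(\tau),\qquad\psi_{b_k}(z^*)\ge G(z^*)-O(\tau)\ \text{ whenever }\lambda_k>0. \tag{11}$$

**Proof.** *The auxiliary problems.* Put $d_i=\|s_i-s_{i-1}\|$. For $\|s\|\le r$, the Hessian of $\psi_j(z+s)-q_j^i(s)$ is $O(r)$, so this difference is $O(r^3)$. For the same reason the affine function $q^i_j-q^{i-1}_j$ satisfies

$$q^i_j(s)-q^{i-1}_j(s)=O\big(rd_i(d_i+\|s-s_i\|)\big). \tag{12}$$

The pair $(0,u)$ is feasible in problem $0$ for some branch. By (12), the pair $(s_i,v_i+O(rd_i^2)\mathbf1)$ is feasible in problem $i$. The feasible sublevel sets are compact, so the minima exist, and

$$m_0\le0,\qquad m_i\le m_{i-1}+O(rd_i^2),\qquad m'_{i-1}\le m_{i-1}. \tag{13}$$

All these values are thus at most $O(\ell r^3)=o(T)$. Since $2C\beta=1/8$, every solution found in (c) satisfies, with $\Delta=v-u$,

$$(\bar\lambda,\Delta)+2C|\Delta|^2/T\le o(T)-\tfrac18|\Delta|-\gamma\|s\|^2. \tag{14}$$

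*Decrease of the potential.* We claim that every iteration which does not reach Step 3 lowers $\Psi(u)$ by at least a fixed positive multiple of $T$. In particular, $\Psi(u)$ stays finite. In Step 1 the claim follows from (6) and (7).

Suppose that a cut is stored in (b). The listed vectors satisfy the hypotheses of Lemma 2, because each was chosen orthogonal to the current $W$. The new affine function exceeds $\gamma r^2-r^3\ge(3C+1)T$ at a vertex of $Q_{1/2}$, and hence on at least a fraction $4^{1-p}$ of $Q$. As $b$ is light, $P_b$ rises there by at least $T$, and it decreases nowhere. By Lemma 4 the integral in (4) is multiplied by at most $1-(1-e^{-1})4^{1-p}/C$.

Now consider the moves in (d), which have length at most $3r$. Increasing the numbers $\alpha$ raises $\Psi$ by $O(r^3)$. The correction $t$ is also $O(r^3)$. For the first move this holds because $\psi^b(z+s)\le v+O(r^3)\mathbf1$. For the second, Taylor's formula, the choice of $e$ and (3) give

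$$\psi^b\big(z+s+\sqrt{2\theta_b}\,re\big)\le\psi^b(z+s)+\Delta_b+O(r^3)\mathbf1 .$$

By (6) and (14), the first move lowers the potential by at least $\beta T/16-o(T)$. For the second we have $|\Delta+\Delta_b|\le3\beta T\le T/C$. Therefore (6), (7) and (14) give

$$\Psi(u+\Delta+\Delta_b)-\Psi(u)\le o(T)-\beta T+8C\beta^2T=o(T)-\beta T/2 .$$

This proves the claim. Initially $\Psi(u)\le G(z_0)+O(T)$, and Lemma 4(a) always gives $\Psi(u)\ge G(z)-O(r^2)$. Hence the procedure stops.

*Contraction in the last pass through Step 2.* Let $(s,v,b)$ be the computed solution of problem $i$ on $U$, where $U$ is $U_i$ or $U_{i+1}$. No move was made, so $b$ is light and the last two constraints in (9) are inactive.

Write $v=q^{i,b}(s)+t$ with a vector $t\ge0$. The first two terms of (8) equal $\max_{\lambda\in Q_{1/4}}(\lambda,v-u)$. The multiplier rule for a finite maximum of smooth functions gives $\lambda\in Q_{1/4}$ such that

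$$\sum_k\lambda_k(q^i_{b_k})'(0)+H^b_\lambda s+2\gamma\sum_{l=0}^i(s-s_l)\perp U .$$

Let $\zeta$ be the component of $s$ in $Y=U\cap W^\perp$. Projecting onto $Y$ yields the relation in Lemma 3, with $\kappa=2\gamma(i+1)$ and some $g\in Z_i$. Since $\psi'_j(z)\in W$, the components in $W^\perp$ of all model gradients on the ball of radius $r$ are $O(r)$. Thus $\|g\|=O(1)$. The test in (b) found nothing in $U$, so Lemma 3 gives

$$\operatorname{dist}(\zeta,V_i)=O(\tau^4). \tag{15}$$

We use (15) twice. First, $(q_j^i)'(0)$, $H_jW$ and $H_jV_i$ all lie in $U_i$. Hence

$$\operatorname{dist}\big((q^i_j)'(s_{i+1}),U_i\big)=O(\tau^4)\qquad\text{for every }j. \tag{16}$$

Second, take $U=U_{i+1}$. Replace $\zeta$ by the nearest point of $V_i$ and add $O(\tau^4)\mathbf1$ to $v$. The result is feasible in problem $i$ on $U_i$, and (8) changes by $O(\tau^4)$. Hence

$$m'_i\ge m_i-O(\tau^4). \tag{17}$$

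By (12), the pair $(s_{i+1},v_{i+1})$ becomes feasible in problem $i-1$ on $U_i$ when $O(rd_i(d_i+d_{i+1}))\mathbf1$ is added to $v_{i+1}$. That problem lacks the term $\gamma\|s-s_i\|^2$, so

$$m'_{i-1}\le m_i-\gamma d_{i+1}^2+O\big(rd_i(d_i+d_{i+1})\big).$$

Together with (13) and (17), this gives

$$\gamma d_{i+1}^2\le O\big(rd_i(d_i+d_{i+1})\big)+O(\tau^4).$$

Since $r=o(\gamma)$, we obtain $d_{i+1}\le d_i/2+O(\tau^{7/4})$, and therefore $d_{I+1}\le\tau$. Write $s^*=s_{I+1}$, $v^*=v_{I+1}$ and $q=q^I$. At $s^*$ the models have value error $O(r\tau^2)$ and gradient error $O(r\tau)$. In particular,

$$c(z^*)\le v^*+O(\tau^2)\mathbf1 . \tag{18}$$

*Stationarity of every nearly active branch.* Let $b$ be any branch as in the statement, light or heavy. By (18), $q^b(s^*)\le v^*+O(\tau^2)\mathbf1$. Fix this $b$ in problem $I$ on $U_I$, and add $\|s-s^*\|^2+|v-v^*|$ to the objective. The new minimum is at most $m_I+O(\tau^2)$, while (8) is at least $m_I$ on the feasible set. A minimizer $(s,v)$ therefore satisfies

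$$\|s-s^*\|=O(\tau)=o(r),\qquad|v-v^*|=O(\tau^2)=o(T).$$

So the last two constraints in (9) are again inactive. Every subgradient of the new objective with respect to $v$ lies in $D$. The multiplier rule gives $\lambda\in D$, $\lambda\ge0$, such that $v_k=q_{b_k}(s)$ whenever $\lambda_k>0$, and

$$\sum_k\lambda_kq'_{b_k}(s)+2\gamma\sum_{l=0}^I(s-s_l)+2(s-s^*)\perp U_I .$$

The component of $\sum\lambda_kq'_{b_k}(s)$ in $U_I$ is thus $O(\ell\gamma r+\tau)=O(\tau)$. By (16), its orthogonal component is also $O(\tau)$. Passing from $s$ to $s^*$ proves the first part of (11).

By (6), $\Psi(v)$ is finite, so the coordinates of $v$ differ by $O(r^2)$. If $\lambda_k>0$, it follows that $q_{b_k}(s)\ge q_{b_{k'}}(s)-O(r^2)$ for all $k'$. Differences of the models have bounded gradients on the ball. Hence

$$\psi_{b_k}(z^*)\ge\psi_{b_{k'}}(z^*)-O(\tau)\ge c_{k'}(z^*)-O(\tau),$$

which is the second part of (11).

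*The count.* By (6), (14), (18) and Lemma 4(a), the final potential satisfies

$$\Psi(u)\ge\Psi(v^*)-o(T)\ge G(z^*)-O(r^2).$$

Therefore $G(z^*)\le G(z_0)+\tau$, and there are $O((G(z_0)-G(z^*)+2\tau)/T)$ iterations. There are $O(1)$ labels, so in each iteration Step 2 is begun $O(1)$ times and $\dim W=O(1)$. By Lemmas 1 and 3 an iteration costs $O(\gamma^{-1/2}\ell^{p+1})$ evaluations. Since $T=\tau^{3/2}\ell^{-7}$, the stated bound follows. $\square$

We return to (1). For a small $\varepsilon>0$ put

$$\omega=\frac{\varepsilon}{\ln(1/\varepsilon)},\qquad\tau=\frac{\varepsilon}{\ln^2(1/\varepsilon)},\qquad\mu=\frac{\varepsilon^2}{\ln^5(1/\varepsilon)},\qquad M=2mL,$$

$$\rho(x,\eta)=\max\{0,\|\eta-y(x)\|_\infty-\omega\},\qquad G(x,\eta)=F(x,\eta)+M\rho(x,\eta).$$

The function $\rho$ is the maximum of the terms

$$0,\qquad\phi_{ij}(x)-\eta_i-\omega,\qquad\min_j\big(\eta_i-\phi_{ij}(x)-\omega\big). \tag{19}$$

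So $G$ has the form (2) with $p=1+m+\sum_iN_i$, and (A) provides $L_1$. Moreover,

$$G(x,y(x))=f(x),\qquad G(x,\eta)\ge f(x)-mL\omega. \tag{20}$$

We also need the model

$$\sigma_x(s)=(F_x,s)+\sum_iF_i\Big[\max_j\big(\phi_{ij}(x)+(\phi'_{ij}(x),s)\big)-y_i(x)\Big]+2mL^3\|s\|^2 .$$

By (A) and Taylor's formula, $f(x+s)\le f(x)+\sigma_x(s)$.

The algorithm for $f$ is as follows. Given $x_k$, apply the above procedure to $G$, starting from $(x_k,y(x_k))$. Let $(x,\eta)$ be the result, and let $s$ minimize $\sigma_x$. If $\sigma_x(s)<-\varepsilon$, put $x_{k+1}=x+s$ and repeat. Otherwise return $x_\varepsilon=x$.

**Theorem 1.** *Let (A) hold and let $f$ be bounded below. For all sufficiently small $\varepsilon$ the algorithm stops after*

$$O\big((f(x_0)-\inf f+\varepsilon)\,\varepsilon^{-7/4}\ln^{p+12}(1/\varepsilon)\big) \tag{21}$$

*evaluations. The constant and the threshold for $\varepsilon$ depend only on $L$, $m$ and the $N_i$. The output satisfies $f(x_\varepsilon)\le f(x_0)+\varepsilon$ and*

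$$\min_{v\in\underline\partial_\varepsilon f(x_\varepsilon)}\|v+w\|\le\varepsilon\qquad\text{for every }w\in\operatorname{co}B_\mu(x_\varepsilon), \tag{22}$$

*in particular for every $w\in\overline\partial f(x_\varepsilon)$. Every limit point of $x_\varepsilon$ as $\varepsilon\to0$ is inf-stationary.*

**Proof.** By Lemma 5 and (20), a call from $x_k$ returns $x$ with $f(x)\le f(x_k)+O(\omega)$. Its cost is

$$O\big((f(x_k)-f(x)+\varepsilon)\,\tau^{-7/4}\ell^{p+8}\big).$$

If the call is not the last, then

$$\varepsilon/2\le f(x_k)-f(x)+\varepsilon\le f(x_k)-f(x_{k+1}).$$

Summation gives termination, the bound (21) and the bound on $f(x_\varepsilon)$.

Let $(x,\eta)$ be the result of the last call. By convexity it suffices to prove (22) for $w\in B_\mu(x)$. Such a $w$ is given by indices $j_i\in R_{i\mu}(x)$ for those $i$ with $F_i<0$. For the other $i$ choose $j_i\in R_{i0}(x)$. Since $M\mu\le\tau^2$, Lemma 5 applies to the branch defined by these indices.

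Denote the multipliers of the three kinds of terms in (19) by $\lambda_0$, $\alpha_{ij}/M$ and $\alpha_i/M$. The first part of (11) reads

$$F_x(x,\eta)+\sum_i\Big(\sum_j\alpha_{ij}\phi'_{ij}(x)-\alpha_i\phi'_{ij_i}(x)\Big)=O(\tau), \tag{23}$$

$$\sum_j\alpha_{ij}-\alpha_i=F_i(x,\eta)+O(\tau). \tag{24}$$

If $\alpha_{ij}>0$, the second part of (11) gives $\phi_{ij}(x)-\eta_i\ge\omega+\rho-O(\tau)$. Since $y_i(x)-\eta_i\le\omega+\rho$ and $\tau=o(\omega)$, we obtain $j\in R_{i\varepsilon}(x)$ and $y_i(x)>\eta_i$. If $\alpha_i>0$, then similarly $\eta_i-y_i(x)\ge\omega-O(\tau)>0$. Thus for each $i$ at most one of $\sum_j\alpha_{ij}$ and $\alpha_i$ is nonzero.

Now (24) gives $\sum_j\alpha_{ij}+\alpha_i\le L+O(\tau)$, whence $\lambda_0\ge1/2-O(\tau)>0$. By (11) this forces $\rho=O(\tau)$, so $\|\eta-y(x)\|=O(\omega)$. We may therefore take the derivatives of $F$ in (23) and (24) at $(x,y(x))$, with error $O(\omega)$.

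Consider the $i$-th bracket in (23). If $F_i>0$, it lies within $O(\omega)$ of $F_i\operatorname{co}\{\phi'_{ij}(x)\mid j\in R_{i\varepsilon}(x)\}$. If $F_i\le0$, it lies within $O(\omega)$ of $F_i\phi'_{ij_i}(x)$. Indeed, this is immediate from (24) when its left side has the sign of $F_i$. In every other case both $F_i$ and the multipliers in the bracket are $O(\omega)$. Summing over $i$ gives

$$\operatorname{dist}(-w,\underline\partial_\varepsilon f(x))=O(\omega)\le\varepsilon .$$

Finally, $\sigma_{x_\varepsilon}(s)\ge-\varepsilon$ for all $s$, and $\sigma_x(s)$ is continuous in $x$. At a limit point $x^*$ we therefore have $\sigma_{x^*}\ge0=\sigma_{x^*}(0)$. The directional derivatives of $\sigma_{x^*}$ at $0$ are those of $f$ at $x^*$, so $x^*$ is inf-stationary. $\square$

## 3. THE CONSTRAINED CASE

Now let $f$ be minimized on

$$\Omega=\{x\mid h(x)\le0\},\qquad h(x)=H(x,y_{m+1}(x),\dots,y_{m'}(x)),$$

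where the additional $y_i$ are max-type functions as in (1). Define $\underline\partial_\varepsilon h$, $\overline\partial h$ and $B'_\mu$ for $h$ in the same way as the corresponding sets for $f$. Keep $\omega$, $\tau$ and $\mu$. Define $\rho$ using all $m'$ functions $y_i$, and put $M=2m'L$.

Given $x_k\in\Omega$, apply the procedure of Section 2 to

$$G_k(x,\eta)=\max\{F(x,\eta_1,\dots,\eta_m)-f(x_k),\ H(x,\eta_{m+1},\dots,\eta_{m'})\}+M\rho(x,\eta),$$

starting from $(x_k,y(x_k))$, where $G_k=0$. This function has the form (2) with $p=2(1+m'+\sum_iN_i)$. Let $(x,\eta)$ be the result. If $G_k(x,\eta)<-\varepsilon/2$, put $x_{k+1}=x$ and repeat. Otherwise return $x$.

**Theorem 2.** *Let the data of both $f$ and $h$ satisfy (A), and let $\|F_x\|,\|H_x\|\le L$ everywhere. Let $x_0\in\Omega$ and $\inf_\Omega f>-\infty$. For all sufficiently small $\varepsilon$ the algorithm stops within the bound (21), with the present $p$ and with $\inf_\Omega f$ in place of $\inf f$. The output satisfies $h(x)\le\varepsilon$. For all $w_1\in B_\mu(x)$ and $w_2\in B'_\mu(x)$ there are $v_1\in\underline\partial_\varepsilon f(x)$, $v_2\in\underline\partial_\varepsilon h(x)$ and $\nu\in[0,1]$ such that*

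$$\|\nu(v_1+w_1)+(1-\nu)(v_2+w_2)\|\le\varepsilon,\qquad\nu=1\ \text{ if }h(x)<-\varepsilon. \tag{25}$$

**Proof.** As in (20),

$$G_k(x,\eta)\ge\max\{f(x)-f(x_k),h(x)\}-m'L\omega. \tag{26}$$

The right side is bounded below both on and off $\Omega$, so Lemma 5 applies. If the call is not the last, (26) shows that $x_{k+1}\in\Omega$, that $f$ falls by at least $\varepsilon/3$, and that $-G_k(x,\eta)+2\tau=O(f(x_k)-f(x_{k+1}))$. In the last call, $-G_k(x,\eta)\le f(x_k)-\inf_\Omega f+O(\omega)$. Summation gives the count. Also $G_k(x,\eta)\le\tau$, so $h(x)\le\varepsilon$ by (26).

Choose indices $j_i$ from $w_1$ and $w_2$ as in Theorem 1, and use the same indices in the terms containing $F$ and in those containing $H$. Let $\nu$ be the total multiplier of the terms containing $F$. Add together the two multipliers belonging to each term of (19).

A term of $G_k$ is within $O(\tau)$ of $G_k$ only if each of its two summands is within $O(\tau)$ of its own maximum. The argument starting at (23) therefore applies with $\nu F+(1-\nu)H$ in place of $F$. It gives $\rho=O(\tau)$, $\|\eta-y(x)\|=O(\omega)$ and the inequality in (25). If $\nu<1$, then $H\ge G_k-O(\tau)\ge-\varepsilon/2-O(\tau)$ at $(x,\eta)$, and hence $h(x)\ge-\varepsilon$. $\square$

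**Remark 1.** The exponent $7/4$ in Theorem 1 cannot be lowered. If $F$ does not depend on $y$, then (22) says that $\|f'(x_\varepsilon)\|\le\varepsilon$. Fix bounds on $f(x_0)-\inf f$ and on the Lipschitz constants of the gradient and Hessian. Zhou [13] proved that, in unrestricted dimension, every deterministic first-order method then needs at least a constant times $\varepsilon^{-7/4}$ evaluations to reach such a point. The lower bound is extended to randomized methods in [14].

**Remark 2.** By (25) and convexity, every point of $-[\overline\partial f(x)+\overline\partial h(x)]$ lies within $\varepsilon$ of

$$\operatorname{co}\{\underline\partial_\varepsilon f(x)-\overline\partial h(x),\ \underline\partial_\varepsilon h(x)-\overline\partial f(x)\}.$$

This gives the constrained stationarity inclusion of [1] with residual $\varepsilon$, without a constraint qualification. If $h(x_0)\le-\varepsilon$, applying Theorem 2 to $h+\varepsilon$ gives a point of $\Omega$ itself, with $\nu=1$ whenever $h(x)<-2\varepsilon$.

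**Remark 3.** The constants depend on the number of branches, which can be exponential in the number of max-type functions. The algorithm also computes moments in dimension $p-1$ and solves the explicit nonconvex problems (8)–(9) globally. These operations need no evaluations, and we make no claim about their arithmetic cost. The activity tolerance in $\underline\partial_\varepsilon f$ has the same order as the residual. We do not claim the bound (21) for the more demanding prox-linear measure of [9].
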